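# Hypertranscendence of Glauber dynamics on the Bethe lattice at generic temperature and field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the continuous time Glauber dynamics of the Ising ferromagnet on the Bethe lattice, of any degree $d\ge3$, has relaxation functions that satisfy no algebraic differential equation in time. In zero field we assume that $e^{\beta}$ is transcendental, which excludes only countably many temperatures. The result then holds for the spin autocorrelation in the paramagnetic state. It also holds for the magnetization after a field $h_0$ is switched off, for all but countably many $h_0$. For the fully magnetized start in a field $h$, with $e^{\beta}$ and $e^{\beta h}$ algebraically independent, it holds for a linear combination of the magnetization and the nearest-neighbour correlation. In these cases no closure of the master equation by finitely many elementary differential equations is exact, whatever variables it uses.

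## I. Introduction

Spin models on sparse random graphs owe much of their usefulness to the fact that their equilibrium can be computed. The simplest example is the Ising ferromagnet on the Bethe lattice, the infinite regular tree that describes a large random regular graph locally. Its homogeneous equilibrium phases follow from one algebraic equation for the cavity field. One would like a dynamical counterpart: finitely many differential equations whose solution is the exact relaxation.

Such equations exist for the magnetization of the chain in zero field [1] and of the fully connected model. On trees of higher degree the master equation produces an infinite hierarchy. The dynamic cavity method replaces it by an exact recursion, but the unknowns are probabilities of whole spin histories [2, 3].

Much work has therefore gone into finite closures. Semerjian and Weigt closed the hierarchy at three successive levels, with increasing accuracy [4]. Aurell, Del Ferraro, Domínguez and Mulet derived the Cavity Master Equation (CME) from the recursion for histories [3], and it was refined in [5, 6]. On a regular graph with homogeneous initial data, each of these schemes is a finite system of rational differential equations.

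A discrepancy with simulations refutes only the scheme being tested. A better choice of variables might still be exact, as happens for certain epidemic processes [7]. Here we exclude this possibility for all schemes built from elementary functions, at generic values of the parameters. We show that three relaxation functions are *hypertranscendental*: they satisfy no algebraic differential equation of any order. This also excludes closed formulas in terms of Bessel, hypergeometric, elliptic or Painlevé functions.

The closest results we know concern statics. Guttmann and Enting proposed tests of non-solvability for lattice models [8]. Luo and Tian proved that the Ising free energy on $\mathbb Z^2$ in a field is hypertranscendental in the coupling [9], and Li, Li, Qi and Sun obtained related results on $\mathbb Z^3$ [10]. Like the last two works, we use a transcendental parameter to transport an equation to other parameter values. Their obstructions come from static series, and on the Bethe lattice local static averages are algebraic. Our obstruction comes from relaxation rates, through an idea that Ostrowski introduced for Dirichlet series [11].

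Section II defines the model and states the results, and Section III gives two algebraic lemmas. Section IV treats zero field and Section V the fully magnetized start. Section VI compares the results with known closures and exact solutions.

## II. The model dynamics

Spins $\sigma_i=\pm1$ sit on the $d$-regular tree, $d\ge3$. We fix a root $o$, and call the distance from $o$ the *level* of a vertex. At inverse temperature $\beta>0$ and field $h$, spin $i$ flips at the Glauber rate

$$r_i(\sigma)=\tfrac12\Big[1-\sigma_i\tanh\beta\Big(h+\sum_{j\in\partial i}\sigma_j\Big)\Big].$$

Let $F_i$ flip spin $i$, and put $\nabla_if(\sigma)=f(F_i\sigma)-f(\sigma)$. For a local function $f$ the master equation reads

$$\frac{d}{dt}\,\mathbb E f=\mathbb E\, Lf,\qquad L=\sum_i r_i\nabla_i .$$

Write $\varepsilon=e^{-2\beta}$. For $x>0$, the *Bethe state* $\nu_x$ is the homogeneous Markov chain on the tree whose edge marginal gives $++,+-,-+,--$ the relative weights $1,\varepsilon x,\varepsilon x,x^2$. It is a Gibbs state in the field $h_0$ determined by

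$$z:=e^{-2\beta h_0}=x\Big(\frac{1+\varepsilon x}{\varepsilon+x}\Big)^{d-1}.\tag{1}$$

The state $\nu_1$ is the *paramagnetic state*, and $\langle\cdot\rangle$ denotes averages in it. It is the unique zero-field Gibbs state when $(d-1)\tanh\beta\le1$, and it is reversible for the zero-field dynamics at every $\beta$. Call an edge with opposite spins a *wall*. Under $\nu_1$, edges are walls independently with probability $\varepsilon/(1+\varepsilon)$.

A function $y(t)$ is *differentially algebraic* if $P(t,y,y',\dots,y^{(r)})=0$ on some interval, for some nonzero complex polynomial $P$. Otherwise it is *hypertranscendental*.

**Theorem 1.** *Let $d\ge3$ and $h=0$, and let $e^\beta$ be transcendental.*

*(a) The autocorrelation $C(t)=\langle\sigma_o(0)\sigma_o(t)\rangle$ is hypertranscendental.*

*(b) Start from a Bethe state in a field $h_0$ such that $e^\beta$ and $e^{\beta h_0}$ are algebraically independent. Then the magnetization $m(t)=\mathbb E\,\sigma_o(t)$ is hypertranscendental.*

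**Theorem 2.** *Let $d\ge3$, and let $e^\beta$ and $e^{\beta h}$ be algebraically independent. Start from all spins equal to $+1$. For neighbours $i,j$, the density of minus clusters*

$$y(t)=\mathbb P(\sigma_i(t)=-1)-\tfrac d2\,\mathbb P(\sigma_i(t)=\sigma_j(t)=-1)$$

*is hypertranscendental. In particular, the magnetization and the nearest-neighbour correlation are not both differentially algebraic.*

These hypotheses exclude countably many $\beta$ and, for each remaining $\beta$, countably many fields. By the Lindemann–Weierstrass theorem they hold, for example, when $\beta$ is rational and the field is $\sqrt2$.

An *elementary* expression is one built from constants and variables by finitely many algebraic operations, exponentials and logarithms.

**Corollary 3.** *(i) Under the hypotheses above, none of $C$, $m$, $y$ equals $\Gamma(t,u(t))$ on any interval, where $u$ solves a finite system $\dot u=V(t,u)$ and $V,\Gamma$ are elementary expressions whose subexpressions are analytic along the solution.*

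*(ii) Let $d\ge3$, $h=0$ and $e^\beta$ be transcendental. There are no smooth finite-dimensional maps $V,\Gamma,u_0$ with $V(u_0(1))=0$ such that, for all $x$ near $1$, the solution of $\dot u=V(u)$, $u(0)=u_0(x)$ gives the magnetization from $\nu_x$ as $\Gamma(u(t))$.*

In (i), the dimension and all constants may depend on the temperature and on the initial state.

## III. Algebraic differential equations

A nonzero term $r_{i_n}\nabla_{i_n}\cdots r_{i_1}\nabla_{i_1}f$ of $L^nf$ requires each $i_k$ to lie in the support of the function it acts on. That support grows by at most $d$ sites per step. Hence $\|L^nf\|_\infty\le A^{n+1}n!$ for a constant $A=A(f)$. It follows that $C$, $m$ and $y$ are analytic on $[0,\infty)$, so a differential equation on any interval also holds for the Taylor series at $0$.

**Lemma 4.** *Let $a_n$ be rational functions over $\mathbb Q$ of finitely many parameters. Suppose that $\sum a_nt^n/n!$ is differentially algebraic at a point with algebraically independent coordinates. Then it satisfies an equation $P(y,\dots,y^{(r)})=0$, with $P\ne0$ over $\mathbb Q$, identically in the parameters. The equation holds wherever all $a_n$ are regular.*

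*Proof.* At the given point, the series, its derivatives, $t$ and the coefficients of the equation generate a field of finite transcendence degree over $\mathbb Q$. So finitely many derivatives satisfy a relation $P=0$ over $\mathbb Q$. Each Taylor coefficient of this relation is a rational function over $\mathbb Q$ that vanishes at algebraically independent values. It is therefore zero. ∎

Let $\mathcal E$ be the ring of finite sums $\sum_\mu p_\mu(t)e^{-\mu t}$, with real polynomials $p_\mu$ and $\mu\ge0$. The $\mu$ with $p_\mu\ne0$ are the *rates* of the sum. The rates of a formal series $Y=\sum_k\delta^kY_k\in\mathcal E[[\delta]]$ are those of all its coefficients. The following is a perturbative version of Ostrowski's theorem.

**Lemma 5.** *Let $Y\in\mathcal E[[\delta]]$ satisfy $P(Y,\dots,Y^{(r)})=0$, where $P\neq0$ has coefficients in $\mathbb R[\delta]$. Then the rates of $Y$ span a finite-dimensional space over $\mathbb Q$.*

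*Proof.* Take $P$ of minimal total degree. Its partial derivatives $P_0,\dots,P_r$, evaluated at $Y$, are then not all zero.

For a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb R$, define $\partial_\phi(p\,e^{-\mu t})=\phi(\mu)\,p\,e^{-\mu t}$. This is a derivation of $\mathcal E[[\delta]]$ that kills $\mathbb R[\delta]$ and commutes with $d/dt$. Hence

$$\sum_{j=0}^r P_j\,(\partial_\phi Y)^{(j)}=0\quad\text{for every }\phi .$$

Since $\mathcal E[[\delta]]$ is an integral domain, any $r+1$ series of the form $\partial_\phi Y$ have zero Wronskian.

Let $\mathcal V_k$ be the $\mathbb Q$-span of the rates of $Y_0,\dots,Y_k$. If the lemma fails, there are $k_0<\dots<k_r$ with $\mathcal V_{k_i}\neq \mathcal V_{k_i-1}$. Choose $\phi_i$ vanishing on $\mathcal V_{k_i-1}$ but not on $\mathcal V_{k_i}$. The leading coefficient of $\partial_{\phi_i}Y$ is nonzero, and all its rates lie in $\mathcal V_{k_i}\setminus \mathcal V_{k_i-1}$. These leading coefficients are linearly independent analytic functions, so their Wronskian is nonzero. It is the leading coefficient of the Wronskian of the $\partial_{\phi_i}Y$, a contradiction. ∎

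## IV. Relaxation in zero field

By Lemma 4, an equation at one generic temperature, however high, also holds in the paramagnetic state as $\varepsilon\to0$. In that limit rare frozen domains can confine a wall to a track of any length. We show that diffusion on these tracks produces more rates than Lemma 5 allows.

Throughout this section $h=0$. A spin with *alignment* $a=\sigma_i\sum_{j\in\partial i}\sigma_j$ flips at rate $\varepsilon^a/(1+\varepsilon^a)$.

### A. A common quadratic form

We treat both parts of Theorem 1 together, with the choices

$$\text{(a)}\ \ \rho=1,\quad g_n=L^n\sigma_o;\qquad\qquad\text{(b)}\ \ \rho=r_o,\quad g_n=\sum_i\nabla_oL^n\sigma_i .$$

The last sum is finite. Put $K_n=\langle\rho\, g_0g_n\rangle$ and $K(t)=\sum K_nt^n/n!$. Each $K_n$ belongs to $\mathbb Q(\varepsilon)$ and is regular at $\varepsilon=0$. In both cases

$$\langle\rho\, g_kg_l\rangle=K_{k+l}.\tag{2}$$

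In case (a) this is reversibility. In case (b), use $\langle f\,Lf'\rangle=-\frac12\sum_i\langle r_i\nabla_if\,\nabla_if'\rangle$, and then a tree automorphism exchanging $o$ and $i$:

$$\sum_j\langle L^k\sigma_o\;L^{l+1}\sigma_j\rangle=-\tfrac12\sum_{i,j}\langle r_i\,\nabla_iL^k\sigma_o\,\nabla_iL^l\sigma_j\rangle=-\tfrac12\langle r_o\,g_kg_l\rangle .$$

Only finitely many terms are nonzero, and by reversibility the left side depends only on $k+l$.

**Proposition 6.** *In both cases, $K\in\mathbb Q(\varepsilon)[[t]]$ satisfies no equation $P(K,\dots,K^{(r)})=0$ with $P\neq0$ over $\mathbb Q$.*

This implies Theorem 1. Part (a) follows from Lemma 4, because $K=C$.

For part (b), the Gibbs property of $\nu_x$ says that flipping spin $i$ multiplies the weight $\nu_x(\sigma)r_i(\sigma)$ by $z^{\sigma_i}$. Hence $\nu_x(r_i\nabla_if)=\frac12\nu_x\big(r_i(1-z^{\sigma_i})\nabla_if\big)$. Take $f=L^n\sigma_o$, sum over $i$, and exchange $o$ and $i$ as before. This gives

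$$\frac{4\,m^{(n+1)}(0)}{z-1}=2\,\nu_x\Big(r_o\,\frac{1-z^{\sigma_o}}{z-1}\,g_n\Big).\tag{3}$$

The right side lies in $\mathbb Q(\varepsilon,x)$ and is regular at $x=1$. There it equals $K_n$, since $g_0=-2\sigma_o$. By (1), the hypothesis makes $\varepsilon$ and $x$ algebraically independent. If $m$ were differentially algebraic, Lemma 4 applied to $4m'/(z-1)$ would give an equation for $K$.

### B. Locality over long times

Let $B_R$ be the ball of radius $R$ about $o$. Let $L_R$ be the generator in which only spins of level less than $R$ are updated. Define

$$\text{(a)}\ \ g^R(\cdot,t)=e^{tL_R}\sigma_o,\qquad\qquad\text{(b)}\ \ g^R(\cdot,t)=\sum_{i\in B_R}\nabla_o\,e^{tL_R}\sigma_i .$$

The $n$-th time derivative of $g^R$ at $t=0$ equals $g_n$ when $R>2n$.

**Lemma 7.** *For every $N$ there is $R_N$ such that, for all fixed $R'>R\ge R_N$,*

$$\sup_{0\le t\le\varepsilon^{-2}}\big\langle\,|g^R(\cdot,t)-g^{R'}(\cdot,t)|\,\big\rangle=O(\varepsilon^N)\qquad(\varepsilon\to0).$$

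*Proof.* Set $W=N+d$, $n=2N+2$, $s=4(W+4n)+1$ and $R_N=(3W+1)s+1$.

*The coupling.* Draw $\sigma$ from $\nu_1$. Run four processes on $B_{R'}$, with initial state $\sigma$ or $F_o\sigma$ and generator $L_R$ or $L_{R'}$. They share rate-one Poisson clocks with uniform marks $\xi\in[0,1]$. At a ring, an unfrozen spin whose neighbours sum to $S$ is set to $+1$ if $\xi\le1/(1+\varepsilon^S)$, and to $-1$ otherwise. Call the ring *noisy* if $\xi\notin(\varepsilon,1-\varepsilon)$. At any other ring the spin follows the strict majority of its neighbours, if there is one.

Cover $[0,2\varepsilon^{-2}]$ by consecutive *windows* of length $\varepsilon^{-1/2}$, and cover these by consecutive *sweeps* of length $\varepsilon^{-1/4}$. By union bounds, the following hold in $B_{R'}$ with probability $1-O(\varepsilon^N)$:

- $\sigma$ has at most $N$ walls;
- each window contains at most $n$ noisy rings;
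- every vertex rings in every sweep.

We work on this event. For small $\varepsilon$, each window contains a stretch of $2R'$ consecutive sweeps without noise. Choose one stretch per window, and cut time into *epochs* at the ends of these stretches. An epoch has at most $2n$ noisy rings and ends with a noiseless stretch.

*A protective shell.* Mark the walls of $\sigma$ in $B_{R'}$ and the $d$ edges at $o$. Let $\mathcal T$ be the smallest subtree containing the marked edges. It has at most $W$ leaves. So at most $3W$ levels contain an endpoint of a marked edge or a branching vertex of $\mathcal T$. Among levels $1,\dots,R-1$ there are therefore $s$ consecutive levels containing neither. Call them the *shell*.

The tree $\mathcal T$ crosses the shell along at most $W$ disjoint paths. Removing these paths leaves a set $\mathcal T'$ with at most $W+1$ components. Put $Z=B_{R'}\setminus\mathcal T'$. A vertex of $Z$ touches no marked edge, so it initially agrees with all its neighbours, in all four processes.

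*One epoch.* Suppose that, in all four processes, $Z$ carries its initial spins when an epoch begins. Fix one process. Starting from the set $\mathcal T'$, add the vertices of $Z$ in the order of their first flips during the epoch.

A first flip without noise needs at least $d/2>1$ disagreeing neighbours, and these already belong to the set. On a tree they lie in different components of the set, so the addition lowers the number of components. A noisy flip raises that number by at most one. Hence there are at most $W+2n$ additions without noise, and at most $W+4n$ in all. By the choice of $s$, some level $\ell$ of the shell has no flip during the epoch in any of the four processes.

Now consider the final noiseless stretch. Call a vertex *settled* once it keeps its initial spin for the rest of the epoch. Frozen vertices and level $\ell$ are settled. A vertex of $Z$ with $d-1$ settled neighbours settles by its next ring. Working inward from level $R'$, all vertices outside $\mathcal T$ settle within $R'$ sweeps. Each vertex on a crossing path then has $d-2$ settled neighbours off the path. So the paths settle within $s\le R'$ more sweeps, working away from level $\ell$. Thus $Z$ carries its initial spins when the epoch ends.

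*Induction.* The following two properties hold at time $0$:

- processes with the same initial state agree on the shell and inside it;
- processes with the same generator agree on the shell and outside it.

Suppose they hold when an epoch begins. Level $\ell$ does not change, so throughout the epoch the first agreement persists on levels up to $\ell$, and the second on levels from $\ell$ outward. At the end the shell is restored, and both properties hold again.

Consequently, at every time up to $\varepsilon^{-2}$, the root spin is the same for $L_R$ and $L_{R'}$. So is the difference in total magnetization between the two initial states. The function $g^R-g^{R'}$ is thus the conditional expectation, given $\sigma$, of a bounded variable that vanishes on our event. ∎

### C. Expansion on the slow time scale

Put $\delta=\sqrt\varepsilon$. Define $\tau=\eta t$, where $\eta=1$ for even $d$ and $\eta=\delta^2$ for odd $d$.

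Conjugate the finite matrix $L_R$ by the diagonal matrix $\delta^{\#\text{walls}}$. The result is symmetric, with entry $\delta^{|a|}/(1+\delta^{2|a|})$ for a flip of alignment $a$, and it is analytic at $\delta=0$. By Rellich's theorem, an analytic family of real symmetric matrices has analytic eigenvalues and an analytic orthonormal eigenbasis [12, Sec. II.6]. Therefore

$$g^R(\sigma,t)=\sum_\alpha c_\alpha(\sigma,\delta)\,e^{-\lambda_\alpha(\delta)t},\tag{4}$$

with $\lambda_\alpha$ analytic and $c_\alpha$ meromorphic at $0$. For either sign of $\delta$ the matrix is similar to a Markov generator, so $\lambda_\alpha\ge0$. In particular, $\lambda_\alpha(0)=0$ implies $\lambda_\alpha=O(\delta^2)$.

It follows that (4) has an expansion $\hat g^R(\sigma,t)\in\mathcal E[[\delta]]$ at fixed $t$, and an asymptotic expansion $G^R(\sigma,\tau)\in\mathcal E[[\delta]]$ at fixed $\tau>0$. Negative powers of $\delta$ are absent because $g^R$ is bounded.

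For even $d$ the two expansions coincide. For odd $d$, only terms with $\lambda_\alpha(0)=0$ contribute to $G^R$. Let a bar denote the identity for even $d$, and the deletion of all terms with nonzero rate for odd $d$. Then

$$G^R(\sigma,\eta t)=\overline{\hat g^R}(\sigma,t).\tag{5}$$

Because rates are nonnegative, the bar is a ring homomorphism. It also commutes with $d/dt$.

By Lemma 7, for each configuration $\sigma$ on $B_{R'}$, the series $\nu_1(\sigma)(\hat g^R-\hat g^{R'})$ and $\nu_1(\sigma)(G^R-G^{R'})$ vanish modulo $\delta^{2N}$ when $R'>R\ge R_N$. So each coefficient in $\delta$ of

$$\langle\rho\,\hat g^R(t)\,\hat g^R(t')\rangle\qquad\text{and}\qquad\langle\rho\,G^R(\tau)\,G^R(\tau')\rangle$$

is independent of $R$ for large $R$. Comparing Taylor coefficients in $t,t'$ with (2) shows that the first limit is $K(t+t')$. In particular $K\in\mathcal E[[\delta]]$.

Let $Y(\tau)\in\mathcal E[[\delta]]$ be the second limit at $\tau'=0$. The substitution $\tau=\eta t$, $\tau'=\eta t'$ is injective on formal power series. Hence (5) gives

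$$Y(\eta t)=\overline K(t),\qquad Y(\tau+\tau')=\lim_{R\to\infty}\langle\rho\,G^R(\tau)\,G^R(\tau')\rangle.\tag{6}$$

If $P(K,K',\dots)=0$, then $P(Y,\eta Y',\eta^2Y'',\dots)=0$. By Lemma 5, Proposition 6 follows once we show that the rates of $Y$ span an infinite-dimensional space over $\mathbb Q$.

### D. A wall on a track

Let $b=1$ for even $d$ and $b=2$ for odd $d$, and fix $k\ge2$. Take a path $o=v_1,\dots,v_{bk}$, divided into $k$ consecutive blocks of $b$ vertices.

Give each infinite branch attached to the path a uniform spin, as follows. One branch at $v_1$ is plus and one at $v_{bk}$ is minus. The spins of the other $d-2$ branches at $v_i$ sum to $0$ for even $d$, and to $(-1)^i$ for odd $d$.

For $0\le j\le k$, let $\sigma^j$ be the configuration in which the first $j$ blocks are plus and the others minus. Take $R>bk+2$ and let $\varepsilon\to0$.

For even $d$, the path spins next to the interface have alignment $0$ and flip at rate $1/2$. All other rates tend to zero.

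For odd $d$, every alignment in $\sigma^j$ is positive. Spins of alignment $1$ flip at rate $\varepsilon(1+o(1))$, and the others at rate $O(\varepsilon^3)$. Such a flip gives a neighbour negative alignment only if that neighbour had the same sign and alignment $1$.

On the path, the plus spins of alignment $1$ are $v_{2j}$ and those of odd index. The minus spins of alignment $1$ are $v_{2j+1}$ and those of even index. Off the path, a spin of alignment $1$ agrees only with spins of alignment $d$. So the only pairs of equal adjacent spins, both of alignment $1$, are the blocks next to the interface.

After one spin of such a block flips, its two spins are the only ones with negative alignment, and they have equal rates. The block completes its flip with probability $\frac12+O(\varepsilon)$, and otherwise returns. A flip of any other spin of alignment $1$ is undone with probability $1-O(\varepsilon)$. These excursions last a time $O(1)$, and on average $O(1)$ of them occur in time $\tau/\varepsilon$.

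For either parity, then, the index $j$ converges on the scale $\tau$ to a random walk $J_\tau$ on $\{0,\dots,k\}$ that jumps to each neighbouring point at rate $b/2$. Its smallest nonzero relaxation rate is

$$\mu_k=b\Big(1-\cos\frac{\pi}{k+1}\Big).$$

Hence $G^R(\sigma^0,\tau)=f(\tau)+O(\delta)$, with $f$ independent of $R$. We check that $\mu_k$ is a rate of $f$.

In case (a), $f=1-2\,\mathbb P_0(J_\tau=0)$. The eigenfunction of rate $\mu_k$ is $\cos\frac{\pi(j+1/2)}{k+1}$. It does not vanish at $j=0$, so it contributes to the return probability.

In case (b), $F_o\sigma^0$ equals $\sigma^1$ for even $d$. For odd $d$ it relaxes to $\sigma^0$ or $\sigma^1$ with equal probabilities. Flipping a block to plus adds $2b$ to the total magnetization. So $f=2u_1$ for both parities, where $u_j=\mathbb E_jJ_\tau-\mathbb E_{j-1}J_\tau$. These differences satisfy

$$\dot u_j=\tfrac b2(u_{j+1}-2u_j+u_{j-1}),\qquad u_0=u_{k+1}=0,\qquad u_j(0)=1\quad(1\le j\le k).$$

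The lowest mode $\sin\frac{\pi j}{k+1}$ is positive and has rate $\mu_k$, so it occurs in $u_1$.

### E. Absence of cancellations

The weight $\rho(\sigma^0)\nu_1(\sigma^0)$ on $B_R$ has exact order $\delta^\omega$, with $\omega$ independent of $R$. Let $q$ be a product of operators $\partial_\tau+\mu$ that annihilates $Y_0,\dots,Y_\omega$, using only rates $\mu$ of these coefficients.

Apply $q$ to the second identity of (6) in both variables, and set $\tau'=\tau$. For large $R$ this gives

$$\sum_{\sigma\in\{\pm1\}^{B_R}}\rho(\sigma)\,\nu_1(\sigma)\,\big(qG^R(\sigma,\tau)\big)^2=O(\delta^{\omega+1}).$$

At fixed $\tau$, every nonzero summand is a series in $\delta$ with positive leading coefficient. So each summand is $O(\delta^{\omega+1})$. The summand for $\sigma^0$ gives $qf=0$.

Therefore $\mu_k$ is a rate of $Y$, for every $k\ge2$. The $\mu_k$ are algebraic numbers of unbounded degree. If they spanned a finite-dimensional space over $\mathbb Q$, they would lie in one number field, which is impossible. This proves Proposition 6 and Theorem 1. ∎

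## V. Relaxation from the fully magnetized state

We use two classical results.

- **Ostrowski** [11]. Let $\sum a_je^{-\lambda_jt}$ converge for large $t$, with $a_j\neq0$ and $\lambda_j$ strictly increasing to infinity. If it is differentially algebraic, the $\lambda_j$ span a finite-dimensional space over $\mathbb Q$.
- **Kato** [12, Theorem VII.3.9]. A self-adjoint holomorphic family of type (A) with compact resolvent has, on a real parameter interval, analytic eigenvalues and an analytic orthonormal eigenbasis.

Assume, for a contradiction, that the function $y$ of Theorem 2 is differentially algebraic. Write $\kappa=d-2$.

### A. A single droplet

A spin with $k$ minus neighbours is reset to minus at rate $p_k$ and to plus at rate $1-p_k$, where

$$\frac{p_k}{1-p_k}=w\,\zeta^{1-k},\qquad w=e^{-2\beta(h+d-2)},\quad\zeta=e^{-4\beta}.$$

The numbers $w,\zeta$ are algebraically independent. Identify a configuration with its set $A$ of minus spins, and put

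$$f_i(A)=\mathbf 1_{i\in A}\big(1-\tfrac12|A\cap\partial i|\big).$$

Then $y=\mathbb Ef_o$, and $\sum_if_i(A)$ counts the components of a finite set $A$. Exchanging $o$ and $i$ gives

$$y^{(n+1)}(0)=p_0\sum_i\big[L^nf_i(\{o\})-L^nf_i(\emptyset)\big].\tag{7}$$

So the Taylor coefficients of $Q(t)=-y''(t/p_1)/p_0$ are regular at $\zeta=0$, $w>0$.

At $\zeta=0$ the empty set is absorbing and connected sets stay connected. By (7), $y'/p_0$ becomes the Taylor series of the survival probability of a droplet started from one site.

Put $w=\gamma^{-2}$. In the rescaled time, each adjacent vertex joins the droplet at rate $1$. Each leaf of a droplet of size at least two leaves at rate $\gamma^2$, and a single site dies at rate $1+\gamma^2$. The series $Q$ becomes that of the probability that the droplet is a single site. By Lemma 4, it is differentially algebraic for every $\gamma>0$.

Consider automorphism-invariant functions of nonempty finite subtrees, with norm $\|f\|^2=\sum_{A\ni o}f(A)^2/|A|$. Let $(Uf)(A)$ be the sum of $f$ over the subtrees of $A$ with one vertex fewer. By the same exchange of vertices, the adjoint $U^*$ sums over the subtrees containing $A$ with one vertex more.

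Conjugating the droplet generator by $\gamma^{|A|}$ gives $-H$, where

$$H=E+\gamma^2\Lambda-\gamma(U+U^*).\tag{8}$$

Here $E(A)=\kappa|A|+2+\mathbf 1_{|A|=1}$, and $\Lambda(A)$ counts the removable vertices, with $\Lambda=1$ for a single site.

The operator $E$ has compact resolvent, and $\Lambda,U,U^*$ are bounded relative to it. Kato's theorem therefore gives analytic eigenpairs $(\lambda_\alpha,\varphi_\alpha)$ for small $|\gamma|$. If $\chi$ is the indicator of single sites, then

$$Q(t)=\sum_\alpha(\chi,\varphi_\alpha)^2e^{-\lambda_\alpha t}.$$

This sum is analytic across $t=0$, because $\|H^n\chi\|$ grows at most like $n!$ times an exponential.

Call $\lambda_\alpha$ *visible* if its weight is not identically zero in $\gamma$. Choose a small $\gamma>0$ at which no visible weight vanishes, and at which no nonzero function in the $\mathbb Q$-span of the $\lambda_\alpha$ vanishes. Only countably many values are excluded. By Ostrowski's theorem, the visible functions $\lambda_\alpha(\gamma)$ span a finite-dimensional space. In particular:

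> $(*)$ Nonzero linear combinations of visible eigenvalues have bounded order of vanishing at $\gamma=0$.

### B. The spectrum of one branch

Consider a branch with top vertex $v$, in which every vertex has $d-1$ children. Its states are the empty set and the finite subtrees containing $v$. On square-summable functions invariant under the automorphisms of the branch, define $H_b$ by (8). Now $E=\kappa|A|+1$, and $\Lambda$ counts the vertices of $A$ with no child in $A$. Kato's theorem applies again.

Let $\psi$ be an analytic eigenvector that at $\gamma=0$ is supported on size $a$. On every other size, $E+\gamma^2\Lambda-\lambda$ is invertible at $\gamma=0$. Induction in the eigenvalue equation therefore gives two facts:

1. The component of $\psi$ of size $n$ is $O(\gamma^{|n-a|})$.
2. The coefficient of $\gamma^k$ at size $a-k$ is a nonzero multiple of $(U^*)^k\psi|_{\gamma=0}$.

The same facts hold for $H$ when $a\ge3$.

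Projecting the eigenvalue equation for $H_b$ on size $a$, at order $\gamma^2$, shows that $\psi|_{\gamma=0}$ is an eigenvector of

$$\Lambda+\kappa^{-1}(UU^*-U^*U)=\Lambda+\kappa^{-1}(\Lambda-E).$$

Off-diagonal terms cancel because two states of size $a$ have an intersection of size $a-1$ exactly when they have a union of size $a+1$. Among states of size $a\ge1$, only paths have $\Lambda=1$, and they form a single orbit.

So for each $a\ge0$ there is an analytic eigenpair $(\theta_a,\psi_a)$ of $H_b$ such that $\psi_a|_{\gamma=0}$ is a positive multiple of the indicator of paths with $a$ vertices. By facts 1 and 2, $\psi_a(\emptyset)$ has exact order $\gamma^a$.

A nonempty state consists of $v$ and $d-1$ states of the sub-branches. Let $\Psi$ be the sum of $\psi_a\otimes\psi_0^{\otimes\kappa}$ over the $d-1$ positions of $\psi_a$, with $\Psi(\emptyset)=0$. Apart from the moves between $\{v\}$ and $\emptyset$, the operator $H_b$ is the sum of the sub-branch operators. Hence

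$$(H_b-\theta_a-\kappa\theta_0)\Psi=\Psi(\{v\})\,\big(\gamma^2\mathbf 1_{\{v\}}-\gamma\mathbf 1_\emptyset\big).$$

Pair this with $\psi_{a+1}$, whose eigenvalue equation at $\emptyset$ is $\gamma\psi_{a+1}(\{v\})=(1-\theta_{a+1})\psi_{a+1}(\emptyset)$. We obtain

$$(\theta_{a+1}-\theta_a-\kappa\theta_0)\,(\psi_{a+1},\Psi)=-\gamma\,\theta_{a+1}\,\psi_{a+1}(\emptyset)\,\Psi(\{v\}).$$

The scalar product is nonzero at $\gamma=0$, and the right side has exact order $1+(a+1)+a$. Subtracting the resulting expressions for $a+1$ and $a$ shows that

$$\theta_{a+2}-2\theta_{a+1}+\theta_a\quad\text{has exact order }\gamma^{2a+2}.\tag{9}$$

### C. From branches to droplets

Fix $a\ge0$ and $B\ge1$. For a vertex $v\in A$ and an ordering of its $d$ branches, let $A_1,\dots,A_d$ be the parts of $A$ in these branches. Define

$$\Phi(A)=\sum_{v\in A}\ \sum_{\text{orderings}}\psi_a(A_1)\,\psi_B(A_2)\,\psi_B(A_3)\prod_{j\ge4}\psi_0(A_j),$$

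and put $\theta=\theta_a+2\theta_B+(d-3)\theta_0$. By fact 1, each Taylor coefficient of $\Phi$ is supported on finitely many sizes.

Extend each summand by zero to sets not containing $v$. It then satisfies the eigenvalue equation for $H$ with eigenvalue $\theta$, except for terms involving its values at sets from which $v$ is removable. In such a set at most one branch is occupied. So $A_2$ or $A_3$ is empty, and the value is $O(\gamma^B)$. Thus $(H-\theta)\Phi=O(\gamma^B)$ as a formal series, and

$$(\lambda_\alpha-\theta)\,(\varphi_\alpha,\Phi)=O(\gamma^B)\quad\text{for every }\alpha .$$

At $\gamma=0$, the function $\Phi$ is nonnegative, nonzero and supported on size $n=a+2B+1$. The function $U^{n-1}\chi$ is positive on that size, so the two have a positive scalar product. Some $\varphi_\alpha|_{\gamma=0}$ is therefore orthogonal to neither. Its eigenvalue is visible by fact 2, and

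$$\lambda_\alpha=\theta_a+2\theta_B+(d-3)\theta_0+O(\gamma^B).$$

Apply this to $a$, $a+1$ and $a+2$, with the same $B>2a+2$. By (9), a combination of three visible eigenvalues has exact order $\gamma^{2a+2}$. Since $a$ is arbitrary, this contradicts $(*)$ and proves Theorem 2. ∎

## VI. Comparison with closures and known exact results

### A. Finite closures

We now prove Corollary 3. For (i), evaluate $t$, the components of $u$, and all subexpressions of $V$ and $\Gamma$ along the solution. These finitely many functions generate a field over $\mathbb C$ that is closed under $d/dt$. Its transcendence degree is finite, so each of its elements is differentially algebraic. Theorems 1 and 2 then give the claim.

For (ii), suppose such a system exists, and let $M$ be the Jacobian of $V$ at $u_0(1)$. Linearizing at this fixed point gives

$$\partial_x\,m^{(n+1)}(0)\big|_{x=1}=\nabla\Gamma\cdot M^{n+1}u_0'(1).$$

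By (1) and (3), the left side is $\frac14\big(1-(d-1)\tanh\beta\big)K_n$, with $K$ as in case (b). The prefactor is nonzero because $e^\beta$ is transcendental. So, at this $\varepsilon$, $K$ satisfies a linear differential equation with constant coefficients. This contradicts Lemma 4 and Proposition 6. ∎

With homogeneous data, the CME and its single-site equation form a polynomial system in three unknowns. Part (i) applies to it, to the schemes of [4, 6], and to every finite level of the hierarchy in [5]. No rational refinement of these schemes with finitely many variables can reproduce the three functions exactly.

### B. The chain and the mean field ferromagnet

The CME was tested in [3] against two solvable zero-field models. For the fully connected ferromagnet, $\dot m=-m+\tanh\beta m$. For the chain, Glauber's solution [1] gives $\dot m=-(1-\tanh2\beta)\,m$ and

$$C(t)=e^{-t}\sum_{j\in\mathbb Z}(\tanh\beta)^{|j|}\,I_j(t\tanh2\beta).$$

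This function has an algebraic Laplace transform, so it satisfies a linear differential equation with polynomial coefficients. Both parts of Theorem 1 therefore fail for $d=2$, and the condition $d\ge3$ is sharp.

## VII. Conclusions

On the Bethe lattice of degree at least three, the Ising ferromagnet has algebraic local averages in its Bethe states. At generic parameters, the three relaxation functions studied here are nevertheless hypertranscendental. A finite elementary closure can approximate them, but cannot reproduce them on any time interval. In zero field this holds even at high temperature, because an exact equation would also have to govern the wall diffusion of the paramagnetic state at low temperature.

Two cases are not covered. One is the countable set of temperatures with $e^\beta$ algebraic, which includes the critical point. The other is the fully magnetized start in exactly zero field. For that start in a generic field, we have also not decided whether the magnetization alone is hypertranscendental.

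## References

[1] R. J. Glauber, J. Math. Phys. **4**, 294 (1963).

[2] I. Neri and D. Bollé, J. Stat. Mech., P08009 (2009).

[3] E. Aurell, G. Del Ferraro, E. Domínguez and R. Mulet, Phys. Rev. E **95**, 052119 (2017); arXiv:1607.06959.

[4] G. Semerjian and M. Weigt, *Approximation schemes for the dynamics of diluted spin models: the Ising ferromagnet on a Bethe lattice*, arXiv:cond-mat/0402451.

[5] D. Machado and R. Mulet, Phys. Rev. E **104**, 054303 (2021).

[6] E. Aurell, D. Machado Perez and R. Mulet, *A closure for the Master Equation starting from the Dynamic Cavity Method*, arXiv:2211.09692.

[7] I. Z. Kiss, E. Kenah and G. A. Rempała, *Necessary and sufficient conditions for exact closures of epidemic equations on configuration model networks*, arXiv:2208.07983.

[8] A. J. Guttmann and I. G. Enting, Phys. Rev. Lett. **76**, 344 (1996).

[9] R. Luo and J. Tian, *Droplets obstruct Onsager-type solutions of the Ising model in a magnetic field*, arXiv:2610.20569; *Galois conjugation, droplet growth, and the differential transcendence of the Ising model in nonzero field*, arXiv:2611.08033.

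[10] J. Li, Y. Li, Y. Qi and H.-Y. Sun, *Differential transcendence and non-holonomicity of the three-dimensional Ising model*, arXiv:2612.02396.

[11] A. Ostrowski, *Über Dirichletsche Reihen und algebraische Differentialgleichungen*, Math. Z. **8**, 241 (1920).

[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. (Springer, 1976).
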